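\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\OnFDR}{\textnormal{OnlineFDR}}
\newcommand{\StopFDR}{\textnormal{StopFDR}}
\newcommand{\SupFDR}{\textnormal{SupFDR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{A universal FDR-linking theorem for independent nulls,\\ and when optional stopping is automatic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online multiple testing procedures are usually proved to control the false discovery rate (FDR) at fixed times. Fischer, Xu and Ramdas found that several procedures built for dependent tests also tolerate optional stopping, and traced this to self-consistency. We show that for independent nulls the fixed-time guarantee is itself the reason. Take any deterministic procedure with nested rejection sets that controls the FDR at level $\alpha$ at fixed times under positive dependence (PRDS), and that makes no new rejection when a p-value above $1/2$ arrives. If the null p-values are independent of each other, then the expected supremum of its false discovery proportion is at most $C\alpha(1+\log(1/\alpha))$, however the non-nulls depend on the nulls. The constant $C$ is absolute and the order in $\alpha$ is optimal. The same bound holds for the FDR of every deterministic offline procedure that is valid under PRDS. For strictly online procedures that never reject a p-value of one, the bound improves to $25\alpha$ when each null p-value is independent of the past. Counterexamples show that no bound survives if the procedure is valid only under independence, or if the nulls are merely PRDS.
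\end{abstract}

\section{Introduction}

Let hypotheses $H_1,H_2,\ldots$ arrive together with p-values $P_1,P_2,\ldots$, and let $I_0\subseteq\mathbb N$ index the true ones. For $i\in I_0$ we have $\PP(P_i\le x)\le x$ for all $x\in[0,1]$. The other p-values are unrestricted. The evidence may instead consist of e-values $E_i\ge 0$, with $\EE[E_i]\le 1$ for $i\in I_0$. An analyst who watches such a stream will decide when to stop after seeing the data, but most FDR guarantees concern a time chosen in advance.

Fischer, Xu and Ramdas \cite{FXR} showed that, for the procedures they examined, this gap is small. Their online Benjamini-Hochberg (BH) and e-BH procedures, and earlier ones designed for dependent tests, keep their guarantees at stopping times up to a factor $1+\log(1/\alpha)$. We ask whether this is a feature of those particular rules, or whether robustness to dependence forces robustness to stopping.

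\subsection{Online ARC procedures and promptness}

We use the accept-to-reject (ARC) framework of \cite{FXR}, and write $[t]=\{1,\ldots,t\}$.

\begin{definition}
An \emph{online ARC procedure} is a sequence of measurable maps $R_t$ from $(P_1,\ldots,P_t)$ to subsets of $[t]$ with $\emptyset=R_0\subseteq R_1\subseteq\cdots$. It is \emph{strictly online} if $R_t\setminus R_{t-1}\subseteq\{t\}$ for all $t$. It is \emph{prompt} if $R_t=R_{t-1}$ whenever $P_t>1/2$.
\end{definition}

Procedures are thus deterministic. They need not be monotone, symmetric or defined by thresholds. An offline procedure for $K$ hypotheses is the case where all rejections occur at time $K$.

Promptness prevents a procedure from holding back discoveries and releasing them when uninformative data arrive. Online BH with level $\alpha\le1/2$ and nonincreasing weights $(\gamma_t)$ is prompt, since it can change at time $t$ only if $P_t\le \alpha\gamma_t t\le\alpha$.

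\subsection{Problem setup}

For $S\subseteq\mathbb N$ let $\FDP_S(R)=|R\cap S|/(|R|\vee1)$, and put $\FDP_t=\FDP_{I_0}(R_t)$. The three error metrics are
\[
\OnFDR=\sup_t\EE[\FDP_t],\qquad \StopFDR=\sup_\tau\EE[\FDP_\tau],\qquad \SupFDR=\EE\Big[\sup_t\FDP_t\Big],
\]
where $\tau$ ranges over finite stopping times. They increase from left to right.

The p-values are \emph{PRDS} \cite{BY,FXR} if $s\mapsto\PP((P_1,\ldots,P_t)\in D\mid P_i\le s)$ is nondecreasing, where defined, for all $i\in I_0$, all $t$ and all increasing sets $D$. A procedure is \emph{valid under PRDS at level $\alpha$} if $\OnFDR\le\alpha$ for every $I_0$ and every PRDS stream of p-values. As in \cite{FXR}, this includes streams with discrete or conservative nulls. Validity under independence and under arbitrary dependence is defined in the same way. Throughout, $\alpha\in(0,1)$.

\subsection{Our contributions}

Our main result, Theorem~\ref{thm:main}, concerns any prompt procedure that is valid under PRDS at level $\alpha$. Whenever the nulls are independent of each other, it gives
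\[
\PP\Big(\sup_t\FDP_t\ge x\Big)\le \frac{C\alpha}{x}.
\]
At a fixed time, promptness is not needed. The constant does not depend on the procedure or on the number of hypotheses. It is large and we do not compute it, so the theorem describes what is possible and is not a recipe for choosing levels.

Theorem~\ref{thm:online} removes the resulting logarithm for strictly online procedures, when the nulls are independent of the past. Both theorems extend to e-value procedures that are run on reciprocal p-values (Section~\ref{sec:e}). Section~\ref{sec:sharp} shows that the main assumptions cannot be dropped. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{l|l|l|l}
Valid under & Procedure & Actual data & Consequence\\ \hline
Arbitrary dep. & Prompt ARC & Arbitrary dep. & $\SupFDR\le\alpha$ (Sec.~\ref{sec:arb})\\
PRDS & Any ARC or offline & Independent nulls & $\OnFDR\le C\alpha(1+\log(1/\alpha))$ (Sec.~\ref{sec:main})\\
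PRDS & Prompt ARC & Independent nulls & $\SupFDR\le C\alpha(1+\log(1/\alpha))$ (Sec.~\ref{sec:main})\\
PRDS & Strictly online$^*$ & Nulls indep.\ of the past & $\SupFDR\le25\alpha$ (Sec.~\ref{sec:online})\\
Independence & Prompt, strictly online & Independence & No bound below 1 (Sec.~\ref{sec:sharp})\\
PRDS & Prompt ARC & PRDS & No bound below 1 (Sec.~\ref{sec:sharp})\\ \hline
\end{tabular}}
\caption{What fixed-time validity at level $\alpha$ implies for deterministic procedures. The last two rows refer to the StopFDR. The asterisk means that a p-value of one is never rejected.}
\label{tab}
\end{table}

\subsection{The FDR-linking theorem}

The closest earlier results concern \emph{self-consistent} procedures \cite{BR}, in which every rejected p-value satisfies $P_i\le\alpha\gamma_i|R|$ for fixed weights summing to at most one. Following work of Dwork, Su and Zhang on independent nulls \cite{DSZ}, Su's FDR-linking theorem \cite{Su} bounds the FDR of such procedures by $\alpha(1+\log(1/\alpha))$. It requires only that the nulls be PRDS among themselves. Fischer, Xu and Ramdas \cite[Theorems 3.2 and 3.4]{FXR} extend this to general weights and to the supremum over time.

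Those results have a better constant than ours and allow dependent nulls, but their proofs start from the self-consistency inequality. We assume no formula for the procedure. In that generality, the version with PRDS nulls is false (Theorem~\ref{thm:prds}).

\section{SupFDR control of online ARC procedures}

\subsection{Validity under arbitrary dependence}\label{sec:arb}

We begin with an elementary observation that motivates the rest.

\begin{proposition}\label{prop:arb}
A prompt procedure that is valid under arbitrary dependence at level $\alpha$ has $\SupFDR\le\alpha$ under arbitrary dependence.
\end{proposition}

\begin{proof}
Fix $K$, let $\tau$ be the first maximizer of $\FDP_t$ over $t\le K$, and replace $P_i$ by $1$ for $i>\tau$. The new variables are still p-values. By promptness, their FDP at time $K$ equals $\max_{t\le K}\FDP_t$. Take expectations and let $K\to\infty$.
\end{proof}

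This argument fails under PRDS, because ending the stream after a small null p-value creates negative dependence. The next lemma repairs the damage in a special case.

\subsection{Two-point p-values}

\begin{lemma}\label{lem:two}
Let $(R_t)$ be valid under PRDS at level $\alpha$. Fix $K$, $S\subseteq[K]$, $h\in(0,1]$, and numbers $0\le a_i\le b_i\le 1$ with $b_i\ge h$ for $i\in S$. Let $X\in[0,1]^K$ be a random vector, with any dependence, such that
\[
X_i\in\{a_i,b_i\}\quad\text{and}\quad \PP(X_i\ne b_i)\le a_i/h\qquad(i\in S).
\]
Then $\EE[\FDP_S(R_K(X))]\le e\alpha/h$.
\end{lemma}

\begin{proof}
Put $b_i=1$ for $i\notin S$. Let $X^1,X^2,\ldots$ be independent copies of $X$, and let $M$ be an independent Poisson variable of mean one. Toss an independent coin that shows heads with probability $h$. On heads, let $P$ be the coordinatewise minimum of $b,X^1,\ldots,X^M$. On tails, let $P=(1,\ldots,1)$. Set all later p-values to one and take $I_0=S$.

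Fix $i\in S$. The probability $\PP(P_i\le s)$ is zero for $s<a_i$. It is at most $h\,\PP(X_i\neq b_i)\le a_i$ for $a_i\le s<b_i$, and equals $h\le b_i$ for $b_i\le s<1$. So $P_i$ is a p-value.

For $b_i\le s<1$, conditioning on $P_i\le s$ means conditioning on heads, which makes $P$ stochastically smaller. For $a_i\le s<b_i$, it additionally conditions the number of copies with $i$th coordinate $a_i$ to be positive. This increases that number stochastically, and by Poisson splitting it leaves the other copies unaffected. Hence $P$ becomes smaller again, and the stream is PRDS.

With probability $h/e$ the coin shows heads and $M=1$, in which case $P=X^1$. Therefore $\alpha\ge(h/e)\,\EE[\FDP_S(R_K(X))]$.
\end{proof}

\subsection{Validity under positive dependence}\label{sec:main}

\begin{theorem}[Universal FDR-linking theorem]\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Let $(R_t)$ be an online ARC procedure that is valid under PRDS at level $\alpha$. Suppose that the null p-values are independent of each other, while the non-null p-values may depend on them arbitrarily. Let $x\in(0,1]$.
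\begin{enumerate}
\item[(i)] For every $t$, $\PP(\FDP_t\ge x)\le C\alpha/x$. Hence $\OnFDR\le C\alpha(1+\log(1/\alpha))$.
\item[(ii)] If $(R_t)$ is prompt, then $\PP(\sup_t\FDP_t\ge x)\le C\alpha/x$. Hence $\SupFDR\le C\alpha(1+\log(1/\alpha))$.
\end{enumerate}
\end{theorem}

The order in $\alpha$ in (ii) is optimal, since online BH with equal weights attains it on independent p-values \cite[Theorem 3.5]{FXR}. Part (i) applies, for example, to the closed BH procedure \cite{Goeman}, which is valid under PRDS but is not self-consistent.

Lemma~\ref{lem:two} allows each null only one small value. A uniform p-value ranges over many orders of magnitude, and the order at which it is rejected may depend on all the other data. Treating the orders one at a time would lose a factor that grows with the number of hypotheses. The following combinatorial result avoids this loss.

Let $N$ be a finite set of \emph{rows} and let $L\in\mathbb N$. A \emph{cell} is a pair $j=(i,\ell)\in N\times[L]$, with weight $\theta_j=\theta_\ell=2^{-\ell}$. A \emph{pattern} is a set of cells with at most one in each row. Let $\Pi_u$ be the random set that contains each cell $j$ independently with probability $1-e^{-u\theta_j}$.

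Fix $k\ge1$. Suppose that every pattern $\sigma$ comes with numbers $G_j(\sigma)\in[0,1]$, $j\in\sigma$, such that
\begin{equation}\label{eq:area}
\sum_{j\in\sigma}\theta_jG_j(\sigma)\le k/512 .
\end{equation}
Call a set $\Pi$ of cells \emph{exposed} if it contains a pattern $V$ with $|V|\ge k$ such that
\begin{equation}\label{eq:miss}
\sum_{j\in V\cap\sigma}(1-G_j(\sigma))\le k/32
\end{equation}
for every pattern $\sigma$ each of whose cells lies in $V$ or in a row that does not meet $\Pi$. One can read $G(\sigma)$ as a fractional list of small weight. It must find nearly all of $V\cap\sigma$, whatever decoys are placed in the empty rows. Every superset of an exposed set is exposed.

\begin{proposition}\label{prop:comb}
There are absolute constants $C_1,c_1>0$ such that, under \eqref{eq:area} and for all $u\in(0,1/8]$,
\[
\PP(\Pi_u\text{ is exposed})\le C_1u\exp\big(-c_1\sqrt{\log k}\big).
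\]
\end{proposition}

The proof is in Appendix~\ref{app:comb}. We now deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $K$. Let $J=\{K\}$ in case (i) and $J=[K]$ in case (ii). Put
\[
s=2^{17}e\alpha/x .
\]
It suffices to bound $\PP(\max_{t\in J}\FDP_t\ge x)$ by an absolute multiple of $s$. The tail bound in (ii) then follows by letting $K\to\infty$ and approaching $x$ from below. The expectations follow by integrating over $x$. We may assume $s\le1/16$.

Represent the null p-values in $[K]$ as $q_i(U_i)$, where the $U_i$ are independent uniforms and $q_i$ is the quantile function of $P_i$. Validity of $P_i$ gives $q_i(y)\ge y$. Let $\mathcal E$ be the event that \emph{some} $p\in[0,1]^K$ with these null coordinates and some $t\in J$ satisfy $\FDP_{I_0}(R_t(p))\ge x$. As a projection of a Borel set, $\mathcal E$ is universally measurable. We bound $\PP(\mathcal E)$.

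\emph{Step 1: most false rejections have small p-values.} Apply Lemma~\ref{lem:two} to a deterministic vector $p$, with horizon $t$, $S=\{i\le t:p_i\ge s\}$, $a_i=b_i=p_i$ and $h=s$. It shows that at most a fraction $e\alpha/s\le x/2$ of $R_t(p)$ has $p_i\ge s$. So on $\mathcal E$, the set $V=\{i\in I_0\cap R_t(p):U_i\le s\}$ has at least $(x/2)|R_t(p)|>0$ elements. For some $k\in\{1,2,4,\ldots\}$,
\begin{equation}\label{eq:k}
k\le|V|<2k\qquad\text{and}\qquad|R_t(p)|\le4k/x .
\end{equation}

\emph{Step 2: discretization.} Let $N$ be the set of nulls in $[K]$ with $U_i\notin(s,1/2]$. For $i\in N$, generate $U_i$ as follows. Draw $y_{i,0}$ uniformly from $(1/2,1]$, and $y_{i,\ell}$ uniformly from $(s\theta_\ell,2s\theta_\ell]$ for each $\ell\ge1$. Then set $U_i=y_{i,\ell_i}$, where $\ell_i\ge0$ is drawn independently with
\[
\PP(\ell_i=\ell)=\frac{2s\theta_\ell}{1+2s}\qquad(\ell\ge1).
\]
Condition on $N$, on the $U_i$ outside $N$, and on all $y_{i,\ell}$. Only the independent indices $\ell_i$ remain random. We discard the event that some $\ell_i$ exceeds $L$, whose probability tends to zero as $L\to\infty$. Let $\Pi=\{(i,\ell_i):\ell_i\ge1\}$, and view $V$ as a pattern contained in $\Pi$.

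\emph{Step 3: the lists.} Fix $k$ and a pattern $\sigma$. For $j=(i,\ell)\in\sigma$ put
\[
a_i=q_i(y_{i,\ell})\ge s\theta_j,\qquad b_i=q_i(y_{i,0})>1/2 .
\]
Call $W\subseteq\sigma$ \emph{realizable} if $|W|\le2k$ and there are $p\in[0,1]^K$ and $t\in J$ such that:
\begin{itemize}
\item $p_i=a_i$ on the rows of $W$, and $p_i=b_i$ on the other rows of $\sigma$;
\item $R_t(p)$ contains the rows of $W$, and $|R_t(p)|\le4k/x$.
\end{itemize}
We may always take $t=K$. Indeed, in case (ii), replace $p_i$ by $1$ for every $i>t$ that is not a row of $\sigma$. The rows of $\sigma$ beyond $t$ already have $p_i=b_i>1/2$, so promptness gives $R_K=R_t$.

Let $W$ be a random realizable set with any distribution, and let $X$ be a corresponding vector $p$. Put
\[
G=\{j\in\sigma:\PP(j\in W)>1024\,\theta_j\}.
\]
Then $\sum_{j\in G}\theta_j\le\EE|W|/1024\le k/512$. Lemma~\ref{lem:two} applies to $X$, with $S$ the rows of $\sigma\setminus G$ and $h=s/1024$. It gives
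\[
\frac{x}{4k}\,\EE|W\setminus G|\le\frac{1024\,e\alpha}{s},\qquad\text{that is,}\qquad\EE|W\setminus G|\le\frac k{32}.
\]
By the minimax theorem, there is a single $G(\sigma)\in[0,1]^\sigma$ satisfying \eqref{eq:area} with $\sum_{j\in W}(1-G_j(\sigma))\le k/32$ for every realizable $W$. If there is no realizable set, take $G(\sigma)=0$. These lists do not depend on the indices $\ell_i$.

\emph{Step 4: conclusion.} Suppose that $\mathcal E$ occurs and \eqref{eq:k} holds. If each cell of $\sigma$ lies in $V$ or in a row with $\ell_i=0$, then $V\cap\sigma$ is realizable. Hence $\Pi$ is exposed for this $k$.

The set $\Pi_{2s}$ can be generated by giving each row a Poisson$(2s)$ number of independent labels with law $(\theta_\ell)_{\ell\ge1}$ and keeping those at most $L$. Since $1-e^{-2s}\ge2s/(1+2s)$, we can couple $\Pi\subseteq\Pi_{2s}$. Proposition~\ref{prop:comb} and a union bound over $k=2^m$ now give
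\[
\PP(\mathcal E)\le2C_1s\sum_{m\ge0}\exp\big(-c_1\sqrt{m\log2}\big).
\]
The series converges, which completes the proof.
\end{proof}

\section{SupFDR control of strictly online procedures}\label{sec:online}

When decisions are immediate and the nulls cannot be anticipated, the logarithm disappears and the constant is explicit.

\begin{theorem}\label{thm:online}
Let $(R_t)$ be a strictly online procedure that never rejects a p-value of one and is valid under PRDS at level $\alpha$. If $P_i$ is independent of $(P_1,\ldots,P_{i-1})$ for each $i\in I_0$, then $\SupFDR\le25\alpha$.
\end{theorem}

The proof writes the law of the stream as a mixture of laws covered by Lemma~\ref{lem:two}.

\begin{proof}
Fix $K$ and let $h=3/10$. For null $i$ write $P_i=q_i(U_i)$, with $U_i$ uniform and independent of the history. The history consists of the earlier p-values and the earlier $U$'s. Let $A_i\subseteq[0,1]$ be the set of values of $U_i$ for which $H_i$ is rejected. It is a function of the history.

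Write $|A|$ for Lebesgue measure, and call $\{y\in A:|A\cap[0,y]|\le|A|/4\}$ the \emph{lowest quarter} of $A$. Since $y\ge|A\cap[0,y]|$, the integral of $1/y$ over the rest of $A$ is at most $\log4$. Let $Z_i$ be the union of the lowest quarters of $(0,h)\cap A_i$ and of $(0,h)\setminus A_i$, and let $B_i=(0,h)\setminus Z_i$. Then
\begin{equation}\label{eq:B}
|Z_i|=h/4,\qquad|Z_i\cap A_i|\le|A_i|/4,\qquad\int_{B_i}\frac{dy}{y}\le2\log4 .
\end{equation}

\emph{Step 1: the mixture.} We generate the stream together with a label $\sigma_i$ for each null. A non-null p-value is drawn from its conditional law given the earlier p-values. For null $i$ and $y\in(0,h)$, put
\[
\beta_i(y)=\PP(y\in B_i\mid\sigma_{<i}),\qquad\rho_i(y)=1-\beta_i(y)+h\beta_i(y)/y+c_i .
\]
By \eqref{eq:B}, the first three terms of $\rho_i$ integrate to at most $h/4+2h\log4<1-h/4$. Choose $c_i>0$ so that $\int_0^h\rho_i=1-h/4$. Note that $\rho_i(y)\ge1$ and $\rho_i(y)\ge h\beta_i(y)/y$.

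Given $\sigma_{<i}$, draw $\sigma_i$ independently of the history, and then draw $U_i$, as follows.
\begin{itemize}
\item With probability $h/4$, set $\sigma_i=\emptyset$ and take $U_i$ uniform on $Z_i$.
\item Otherwise set $\sigma_i=(y_i,z_i)$, where $y_i$ has density proportional to $\rho_i$ and $z_i$ is independent and uniform on $[h,1]$. Take $U_i=y_i$ with probability $\ind{y_i\in B_i}/\rho_i(y_i)$, and $U_i=z_i$ otherwise.
\end{itemize}
Given the history and $\sigma_{<i}$, the variable $U_i$ has density one on $Z_i$ and on $B_i$, and its remaining mass is uniform on $[h,1]$. So the stream has its original law. The set $S=\{i\in I_0\cap[K]:\sigma_i\ne\emptyset\}$ consists of the nulls with $U_i\notin Z_i$.

\emph{Step 2: conditioning on the labels.} Each label is drawn using earlier labels only. Given all labels $\sigma$, the law of the history before $i$ therefore depends only on $\sigma_{<i}$. For $i\in S$ this gives
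\[
\PP(U_i=y_i\mid\sigma)=\beta_i(y_i)/\rho_i(y_i)\le y_i/h .
\]
Thus, given $\sigma$, the stream satisfies the conditions of Lemma~\ref{lem:two} with $a_i=q_i(y_i)$ and $b_i=q_i(z_i)$.

Let $Y=\max_{t\le K}\FDP_S(R_t)$. After the first maximizing time, replace $P_i$ by $b_i$ for $i\in S$ and by $1$ otherwise. The conditions of the lemma still hold. All later rejections lie in $S$, so the final value of $\FDP_S$ is at least $Y$. Hence $\EE[Y]\le e\alpha/h$.

\emph{Step 3: from $S$ to all nulls.} Let $r_n$ be the total number of rejections at the $n$th false rejection, with $r_n=\infty$ if it does not occur by time $K$. By \eqref{eq:B}, given the history and given that a null is rejected, it lies in $S$ with probability at least $3/4$. With additional randomness we obtain i.i.d.\ Bernoulli$(3/4)$ variables $\xi_1,\xi_2,\ldots$, independent of $r_1$, such that the $n$th false rejection lies in $S$ whenever it occurs and $\xi_n=1$.

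Put $W_n=\xi_1+\dots+\xi_n$ and $M=\sup_{n\ge0}(n-2W_n)$. This is the maximum of a simple random walk, so $\PP(M\ge m)=3^{-m}$ and $\EE[M]=1/2$. Moreover,
\[
\max_{t\le K}\FDP_t=\sup_n\frac n{r_n}\le2Y+\frac M{r_1},\qquad\EE\Big[\frac1{r_1}\Big]=\frac43\,\EE\Big[\frac{\xi_1}{r_1}\Big]\le\frac43\,\EE[Y].
\]
The expected maximum is therefore at most $\frac83\EE[Y]\le\frac{80}9e\alpha<25\alpha$. Let $K\to\infty$.
\end{proof}

\subsection{E-value procedures with p-values}\label{sec:e}

The e-BH procedure run on $1/P_1,1/P_2,\ldots$ is the BH procedure \cite{WR}, although the reciprocal of a uniform variable has infinite mean. The same substitution is possible for other e-value procedures.

\begin{corollary}
Suppose that a deterministic online ARC procedure has $\OnFDR\le\alpha$ for arbitrarily dependent e-values. Let $(R_t)$ be the p-value procedure obtained by setting $E_t=1/P_t$. Then Theorems~\ref{thm:main} and~\ref{thm:online} hold for $(R_t)$ without assuming validity under PRDS. Their other assumptions are unchanged.
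\end{corollary}

\begin{proof}
Both proofs use validity only through Lemma~\ref{lem:two}. In that lemma, $\EE[1/X_i]\le2/h$ for $i\in S$. The vector that equals $1/X$ with probability $h/2$, and zero otherwise, thus consists of e-values for $I_0=S$. Hence $\EE[\FDP_S(R_K(X))]\le2\alpha/h$.
\end{proof}

\section{Sharpness of the assumptions}\label{sec:sharp}

Theorem~\ref{thm:main} assumes validity under PRDS and draws a conclusion for independent nulls. It would be natural to hope for the same dependence condition on both sides. Both versions fail.

\begin{theorem}\label{thm:indep}
For every $\alpha$ there is a prompt, strictly online procedure that is valid under independence at level $\alpha$ and has $\StopFDR=1$ on some stream of independent p-values.
\end{theorem}

\begin{theorem}\label{thm:prds}
For every $\alpha$ and $\delta>0$ there is a prompt online ARC procedure that is valid under PRDS at level $\alpha$ and has $\StopFDR\ge1-\delta$ on some PRDS stream.
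\end{theorem}

The proofs are in Appendix~\ref{app:counter}.

\begin{remark}
Promptness and determinism cannot be dropped from Theorem~\ref{thm:main}(ii) either. Let $\varepsilon=\alpha/3$, and call $t$ a \emph{hit} if $P_t\le\varepsilon2^{-t}$. Some null is a hit with probability at most $\varepsilon$. Divide the stream into blocks, each with one leader and then $\lceil1/\varepsilon\rceil$ followers. Wait for the first block whose followers are all hits and whose leader has p-value at most $\varepsilon$. Reject the leader at the end of this block, reject its followers one step later, and reject nothing else.

At a fixed time, only one block can have its leader rejected alone, so $\OnFDR\le3\varepsilon$ under any dependence. With independent uniform null leaders and non-null followers equal to zero, the FDP reaches one almost surely. For a prompt randomized example, replace the test on the leader by a private coin with success probability $\varepsilon$, and reject the followers at the next hit.
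\end{remark}

\section{Related literature}

\textbf{Fixed-time guarantees.} Online testing goes back to Foster and Stine \cite{FS}, with FDR control under independence developed in \cite{JM}. Guarantees under PRDS are known for LOND \cite{ZRJ}, TOAD \cite{FisherTOAD} and online BH \cite{FXR}. All three are self-consistent.

\textbf{FDR control at stopping times.} Xu and Ramdas \cite{XR} introduced the SupFDR and designed a procedure that controls it. Fisher \cite{FisherLocal} covers particular stopping rules for LORD and SAFFRON. The online e-closure principle \cite{XFR} and dynamic e-closure \cite{dH} obtain anytime guarantees from collections of e-values with suitable structure. Our results start from a fixed-time guarantee alone.

\textbf{Results about all valid procedures.} The e-closure principle \cite{closure} represents every FDR procedure through e-values for intersection hypotheses. For arbitrarily dependent e-values, Sun and Wang \cite{SW} identify an explicit complete class, and they note that their results do not extend to p-value procedures. Our proofs avoid the need for such a description under PRDS.

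\textbf{Tools.} Lemma~\ref{lem:hide} adapts the inductive proof of the reverse Sauer inequality \cite{BoRa}. Lemma~\ref{lem:const} uses Nash's theorem \cite{Nash} and a relative entropy form of Shearer's inequality \cite{CGFS}. The decay in $k$ comes from Bourgain's sharp threshold theorem \cite{Bourgain}. The stream in Theorem~\ref{thm:prds} is Mandelbrot's fractal percolation \cite{Mandelbrot}, and the rule in Theorem~\ref{thm:indep} is inspired by alpha-investing \cite{FS}.

\section{Conclusion}

A deterministic, prompt procedure that withstands positive dependence at fixed times also withstands optional stopping when the nulls are independent. The cost is a factor of order $1+\log(1/\alpha)$, as for online BH. For strictly online procedures with nulls independent of the past, it is a constant factor.

We have not determined the best constants. We also do not know whether strictly online procedures retain a bound on all PRDS streams, since the counterexample of Theorem~\ref{thm:prds} uses accept-to-reject changes.

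\appendix

\bigskip
\noindent Appendix~\ref{app:comb} proves the combinatorial bound behind the main theorem. Appendix~\ref{app:counter} constructs the two counterexamples.

\section{Proof of Proposition~\ref{prop:comb}}\label{app:comb}

We first replace the data-dependent pattern $V$ by one with independent rows. We then bound the probability of exposure by a constant, and finally show that it decays in $k$.

\subsection{A comparison inequality}

Let $\Omega=\{0,1,\ldots,L\}\cup\{1^*,\ldots,L^*\}$. Call a row \emph{occupied} if it meets a given set $\Pi$ of cells, and \emph{empty} otherwise. For $f:\Omega^N\to\mathbb R$ define
\[
\operatorname{val}_\Pi(f)=\max_{(\omega_i):\ i\text{ occupied}}\ \ \min_{(\omega_i):\ i\text{ empty}}f(\omega).
\]
In an occupied row, $\omega_i$ ranges over $\{0\}\cup\{\ell^*:(i,\ell)\in\Pi\}$. In an empty row, it ranges over $\{0,1,\ldots,L\}$.

\begin{lemma}\label{lem:hide}
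Suppose that $f$ does not decrease when a coordinate $\ell$ is changed to $\ell^*$. Let $\omega$ have independent coordinates with $\PP(\omega_i=0)\ge u$ and $\PP(\omega_i=\ell^*)\ge u\theta_\ell$. Then $\EE[\operatorname{val}_{\Pi_u}(f)]\le\EE[f(\omega)]$.
\end{lemma}

\begin{proof}
For a single row $i$, let $m=\min_{0\le\ell\le L}f(\ell)$, which is also the minimum over $\Omega$. Then
\[
\operatorname{val}_{\Pi_u}(f)-m\le\ind{i\text{ occupied}}(f(0)-m)+\sum_\ell\ind{(i,\ell)\in\Pi_u}(f(\ell^*)-m).
\]
The indicators have means at most $u$ and $u\theta_\ell$, so the right side has mean at most $\EE[f(\omega)]-m$.

For several rows, condition on the last row of $\Pi_u$. Let $g$ be the function of the other coordinates obtained by taking the one-row value of $f$ in the last coordinate. It has the same monotonicity as $f$. Moving a maximum inside a minimum can only increase the result, so the value of $f$ is at most the value of $g$ on the other rows. Apply the induction hypothesis to $g$. Then average over the last row, using the one-row case.
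\end{proof}

\subsection{A constant bound}

\begin{lemma}\label{lem:const}
For every fixed set $F$ of at most $k/2$ cells, $\PP(\Pi_{1/4}\cup F\text{ is exposed})\le1/4$.
\end{lemma}

\begin{proof}
Delete the rows that meet $F$, and work on the remaining rows. If $\Pi_{1/4}\cup F$ is exposed, then $\Pi_{1/4}$ contains a pattern $V$ with $|V|\ge k/2$ that satisfies \eqref{eq:miss} for all patterns made of cells of $V$ and cells in empty rows.

\emph{Thinning.} For a pattern $\sigma$, let $\tilde\sigma$ keep each cell independently with probability $1/4$. For a cell $j=(i,\ell)$ define
\[
g_j(\sigma)=\EE\big[G_j(\tilde\sigma_{-i}\cup\{j\})\mid\sigma\big],
\]
where $\tilde\sigma_{-i}$ omits row $i$. Thus $g_j$ does not depend on row $i$. A vector $\omega\in\Omega^N$ defines a pattern $\sigma(\omega)$ by ignoring stars, with $0$ meaning no cell. Let $f(\omega)$ be the number of starred cells $j$ with $g_j(\sigma(\omega))\ge1/2$.

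Suppose that $\sigma$ consists of $V$ and of cells in empty rows. Then \eqref{eq:miss} holds for every thinning $\tilde\sigma$. Averaging gives $\frac14\sum_{j\in V}(1-g_j(\sigma))\le k/32$, so at most $k/4$ cells of $V$ have $g_j(\sigma)<1/2$. Consequently
\begin{equation}\label{eq:val}
\operatorname{val}_{\Pi_{1/4}}(f)\ge k/4\quad\text{whenever $\Pi_{1/4}\cup F$ is exposed.}
\end{equation}

\emph{Choosing the decoys.} Given probability vectors $d_i$ on $[L]$, let $\omega$ have independent coordinates with
\[
\PP(\omega_i=\ell^*)=\theta_\ell/4,\qquad\PP(\omega_i=\ell)=d_{i\ell}/2,
\]
and the remaining mass, at least $1/4$, on $0$. Put $\sigma=\sigma(\omega)$ and $\pi_j=\EE[g_j(\sigma)]$. The number $\pi_{(i,\ell)}$ does not depend on $d_i$ and is affine in each other $d_{i'}$.

Consider the finite game in which row $i$ chooses $\ell$ and receives $\theta_\ell\pi_{(i,\ell)}$. Take $(d_i)$ to be a mixed Nash equilibrium. Then
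\[
\sum_\ell d_{i\ell}\,\theta_\ell\,\pi_{(i,\ell)}=\max_\ell\theta_\ell\,\pi_{(i,\ell)}=:x_i\qquad\text{for every }i.
\]
Since $\PP((i,\ell)\in\tilde\sigma)\ge d_{i\ell}/8$, taking the expectation of \eqref{eq:area} for $\tilde\sigma$ gives
\begin{equation}\label{eq:x}
\sum_ix_i\le k/64 .
\end{equation}

\emph{An entropy bound.} We claim that
\begin{equation}\label{eq:square}
\PP(g_j(\sigma)\ge1/2)\le16\pi_j^2 .
\end{equation}
Let $\mu$ be the product law of the rows of $\sigma$ other than that of $j$. Suppose that the event in \eqref{eq:square} has probability $p>0$, and let $\nu$ be $\mu$ conditioned on it. The relative entropy is $D(\nu\|\mu)=\log(1/p)$. By the chain rule it equals $\sum_rD_r$, where $D_r$ is the conditional relative entropy of row $r$ given all earlier rows.

Since $\mu$ is a product, convexity shows that the marginals on any set $T$ of rows satisfy $D(\nu_T\|\mu_T)\le\sum_{r\in T}D_r$. Averaging over the rows kept by the thinning, the thinned laws have relative entropy at most $\frac14\log(1/p)$.

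Now toss a coin with success probability $G_j(\tilde\sigma_{-i}\cup\{j\})$. It succeeds with probability at least $1/2$ under $\nu$, and with probability $\pi_j$ under $\mu$. Data processing gives
\[
\tfrac14\log(1/p)\ge\tfrac12\log(1/\pi_j)-\log2,
\]
which is \eqref{eq:square}.

\emph{Summing over cells.} We have $\pi_{(i,\ell)}\le x_i/\theta_\ell$. Splitting the dyadic weights at $4x_i$,
\[
\sum_\ell\theta_\ell\,\PP(g_{(i,\ell)}(\sigma)\ge1/2)\le\sum_{\theta_\ell\le4x_i}\theta_\ell+\sum_{\theta_\ell>4x_i}\frac{16x_i^2}{\theta_\ell}\le16x_i .
\]
By \eqref{eq:x}, $\EE[f(\omega)]\le\frac14\cdot16\sum_ix_i\le k/16$. Lemma~\ref{lem:hide}, \eqref{eq:val} and Markov's inequality complete the proof.
\end{proof}

\subsection{Decay in $k$}

We use Bourgain's theorem \cite{Bourgain} in the following form, which is contained in the statement in \cite[Section 10.5]{OD}. That statement covers i.i.d.\ coordinates on any finite probability space, and independent bits with different biases can be written as functions of such coordinates.

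\begin{fact}\label{fact}
There is an absolute constant $C_0$ with the following property. Let $f$ be a $\{0,1\}$-valued function of finitely many independent bits $Z_j$, with $\operatorname{Var}(f)\ge0.01$ and $\sum_j\EE[\operatorname{Var}(f\mid Z_{-j})]\le I$, where $I\ge1$. Then there are a set $T$ of at most $C_0I$ coordinates and an assignment $z$ such that $|\EE[f\mid Z_T=z]-\EE[f]|\ge\exp(-C_0I^2)$.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:comb}]
Write $\mu_F(u)=\PP(\Pi_u\cup F\text{ is exposed})$ and $\delta=\mu_\emptyset(1/8)$. We may assume $\delta>0$. By Lemma~\ref{lem:const}, $D:=\log(1/\delta)\ge\log4$. We first show that $\log k=O(D^2)$, where all implied constants are absolute.

Put $\xi=2D/k$ and
\[
\varphi(u)=\max_F\big(\log\mu_F(u)-\xi|F|\big),\qquad u\in[1/8,1/4].
\]
This is a maximum of finitely many smooth functions, and it takes values in $[-D,0]$. So at some interior point $u$ it is differentiable with $\varphi'(u)\le8D$. Fix this $u$ and a maximizer $F$, and put $\mu=\mu_F(u)$. Since $\xi|F|\le D$, we have $|F|\le k/2$, and Lemma~\ref{lem:const} gives $\mu\le1/4$. Maximality also gives
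\begin{equation}\label{eq:max}
\mu_F'(u)\le8D\mu,\qquad\mu_{F\cup F'}(u)\le\mu e^{\xi|F'|}\quad\text{for all }F'.
\end{equation}

Take $M=\lceil1/\mu\rceil$ independent copies of $\Pi_u$. Let $f$ indicate that at least one copy is exposed after adding $F$. Then $1-\EE[f]=(1-\mu)^M\in[(3/4)^5,1/e]$, so $\operatorname{Var}(f)\ge0.01$.

The function $f$ is increasing in bits with means $p_j=1-e^{-u\theta_j}\le u\theta_j<1/2$. If $v_j$ is the probability that bit $j$ is pivotal, then
\[
\sum_j\EE[\operatorname{Var}(f\mid Z_{-j})]=\sum_jp_j(1-p_j)v_j\le u\sum_j\theta_j(1-p_j)v_j=u\frac{d}{du}\EE[f]\le uM\mu_F'(u)\le3D .
\]
Here $M$ is held fixed in the derivative, and we used $M\mu\le5/4$.

By Fact~\ref{fact}, an assignment to some set $T$ of $O(D)$ bits changes $\EE[f]$ by at least $\tau=\exp(-9C_0D^2)$. Setting all bits of $T$ to one then increases $\EE[f]$ by at least $2^{-|T|}\tau$. If the change is positive, this follows from monotonicity. If it is negative, the all-zero assignment lowers the mean by at least $\tau$. That assignment has probability at least $2^{-|T|}$, and the changes average to zero, so the largest change is at least $2^{-|T|}\tau$.

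On the other hand, let $T_a$ be the part of $T$ in copy $a$. By \eqref{eq:max}, the increase is at most
\[
\sum_a\mu\big(e^{\xi|T_a|}-1\big)\le e^{\xi|T|}-1 .
\]
Hence $2D|T|/k=\xi|T|\ge\exp(-O(D^2))$, which gives $\log k=O(D^2)$. In other words, $\delta\le\exp(-c_1\sqrt{\log k})$ for an absolute $c_1>0$.

Finally, let $u\in(0,1/8]$ and $m=\lfloor1/(8u)\rfloor\ge1/(16u)$. The union of $m$ independent copies of $\Pi_u$ has the law of $\Pi_{mu}$, so $1-(1-\mu_\emptyset(u))^m\le\delta$. As $\delta\le1/4$, we obtain $m\mu_\emptyset(u)\le-\log(1-\delta)\le2\delta$. Thus $\mu_\emptyset(u)\le32u\delta$.
\end{proof}

\section{Omitted proofs of the counterexamples}\label{app:counter}

\subsection{Validity under independence}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Let $\varepsilon=\alpha/3$ and $c_j=\varepsilon2^j/(1+\varepsilon2^j)$. Call an odd $t$ a hit if $P_t\le\varepsilon2^{-t}$, and reject all hits. Phase $j\ge0$ starts when the number of hits reaches $2^j$. It ends when a p-value at an even position exceeds $c_j$, or when the next phase starts. During phase $j$, reject each even $t$ with $P_t\le\min(c_j,1/2)$. This procedure is prompt and strictly online.

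Suppose that the p-values are independent, and condition on the odd ones. The expected number of even nulls rejected in phase $j$ is at most $c_j/(1-c_j)=\varepsilon2^j$. If there are $m\ge1$ hits by time $t$, the even nulls contribute at most $\sum_{2^j\le m}\varepsilon2^j/m\le2\varepsilon$ to the expected FDP. Some null is a hit with probability at most $\varepsilon$. Hence $\OnFDR\le\alpha$.

Now let the even p-values be independent uniform nulls. Let the odd ones be deterministic non-nulls in $\{0,1\}$, arranged so that every phase starts and at least $j2^j$ even positions separate the starts of phases $j$ and $j+1$. Fix an integer $M$. Consider the event that the first $M2^j$ even p-values after the start of phase $j$ are all at most $c_j$, and at least half of them are at most $1/2$. For large $j$ these events are independent, and each has probability at least $c_j^{M2^j}/2\ge e^{-M/\varepsilon}/2$.

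One of them occurs almost surely. At that point there are at least $M2^{j-1}$ false rejections and fewer than $2^{j+1}$ true ones. So the first time with $\FDP_t\ge M/(M+4)$ is a finite stopping time. Let $M\to\infty$.
\end{proof}

\subsection{Positively dependent nulls}

\begin{proof}[Proof of Theorem~\ref{thm:prds}]
Fix an integer $L\ge8/\alpha$ and put $\zeta=1/(4L)$. Identify the first $n=b^L$ hypotheses with the leaves of a $b$-ary tree of depth $L$.

\emph{The stream.} Open each edge independently with probability $1/2$. Let $D_i$ be the number of consecutive open edges, starting at the root, on the path to leaf $i$. The leaves are null, with $P_i=2^{-D_i}$. All later hypotheses are non-null with p-value zero.

We have $\PP(P_i\le2^{-d})=2^{-d}$ for $0\le d\le L$. Conditioning on $P_i\le s$ forces an initial part of the path to be open, and this part grows as $s$ decreases. So the stream is PRDS.

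Call $D=(D_i)$ \emph{regular} if it arises from a configuration in which every internal vertex joined to the root by open edges has between $(1-\zeta)b/2$ and $(1+\zeta)b/2$ open edges below it. By Hoeffding's inequality and a union bound, $D$ is regular with probability at least $1-\delta$ once $b$ is large. Put $V=\{i:D_i=L\}$.

\emph{An inequality.} For a nonempty $S\subseteq[n]$, descend from the root by repeatedly choosing a uniform child among those whose subtree meets $S$. Let $w^S$ be the law of the final leaf. We claim that, for regular $D$,
\begin{equation}\label{eq:tree}
\frac{|S\cap V|}{|V|}\le\frac4L\sum_{i\in S}w_i^S2^{D_i}.
\end{equation}
The set $S\cap V$ has at least $|S\cap V|\,((1+\zeta)b/2)^{d-L}$ ancestors at depth $d$. Each carries $w^S$-mass at least $b^{-d}$, and all leaves below it have $D_i\ge d$. Using $2^{D_i}\ge\sum_{d=1}^L2^{d-1}\ind{D_i\ge d}$ and $|V|\ge((1-\zeta)b/2)^L$, we obtain
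\[
\sum_{i\in S}w_i^S2^{D_i}\ge\frac L2\Big(\frac{1-\zeta}{1+\zeta}\Big)^L\frac{|S\cap V|}{|V|}\ge\frac L4\,\frac{|S\cap V|}{|V|}.
\]

\emph{The procedure.} For an arbitrary input, define $D_i=\min(L,\lfloor\log_2(1/P_i)\rfloor)$ for $i\le n$, and $\Delta=\sum_{i\le n}(L-D_i)$. Call $t>n$ a hit if $P_t\le\alpha2^{-t-1}$. Let $m_t$ be the number of hits up to $t$, and let $c_t=\lfloor\log_2(1+m_t/n)\rfloor$. Reject nothing if $t\le n$ or if $D$ is not regular. Otherwise set
\[
R_t=\begin{cases}\emptyset,&c_t<\Delta,\\ V,&c_t=\Delta,\\ V\cup\{\text{hits up to }t\},&c_t>\Delta.\end{cases}
\]
These sets are nested. Regularity implies $\Delta>0$, so they change only at hits, and the procedure is prompt.

On our stream, $c_t$ passes through every nonnegative integer. At the first $t>n$ with $c_t\ge\Delta$, the FDP is one whenever $D$ is regular. Hence $\StopFDR\ge1-\delta$.

\emph{Validity.} Take any PRDS stream, fix $t>n$, and let $S=I_0\cap[n]$. Some null is a hit with probability at most $\alpha/2$, which suffices if $S$ is empty. If $R_t\ne\emptyset$, then $|R_t|\ge2^{c_t-\Delta}|V|$, because $m_t\ge n(2^{c_t}-1)$. Put
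\[
d_i=L-c_t+\sum_{l\le n,\ l\ne i}(L-D_l),\qquad f_i=2^{-d_i}.
\]
Then $f_i$ is a nonincreasing function of the p-values, and $D_i-d_i=c_t-\Delta$. In particular, $c_t\ge\Delta$ implies $P_i\le2^{-D_i}\le f_i$. By \eqref{eq:tree},
\[
\FDP_t\le\ind{\text{some null is a hit}}+\frac4L\sum_{i\in S}w_i^S\,\frac{\ind{P_i\le f_i}}{f_i}.
\]
Under PRDS, $\EE[\ind{P_i\le f(P)}/f(P)]\le1$ for every null $i$ and every positive nonincreasing $f$ \cite[Lemma 1(b)]{RBWJ}. Therefore $\EE[\FDP_t]\le\alpha/2+4/L\le\alpha$.
\end{proof}

\end{document}
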